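\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Ent}{Ent}

\title[How long is the shadow of doubt?]{How Long Is the Shadow of Doubt?\\ Takeover by a Small Minority in Urn Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

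\begin{document}

\begin{abstract}
In the urn model of Macault (2022), agents repeatedly show their neighbors a ball drawn from their own urn, and beliefs converge to a random consensus. We ask how likely it is that a vanishing fraction of misinformed agents raises the consensus belief in the false state to a fixed level $z\in(0,1)$. For connected regular networks we determine the logarithm of this probability, up to an arbitrarily small change in $z$, uniformly in the network and in the position of the misinformed agents. It is given by a water-filling formula in deterministic delays. The delays come from a contagion whose thresholds are the reciprocals of a tower of twos. A single agent among $N$ reaches $z=1/2$ with probability $2^{-(1+o(1))N\log^*N}$ on the complete graph and $e^{-(1/8+o(1))N^2}$ on the cycle. To first order in the exponent, the complete graph is the most vulnerable connected regular network, and the most resistant has exponent $3N^2/16$. For irregular networks our two bounds on the exponent differ by the ratio of the extreme degrees. On regular networks, under a nondegeneracy condition, we also identify the path that beliefs follow during a takeover.
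\end{abstract}

\maketitle

\section{Introduction}

A false claim can be passed on by people who barely believe it. \citet{M22} models this by giving each agent in a network an urn whose composition is her belief. In each period she displays a ball drawn from the urn, and her neighbors add a ball of that color to theirs. A small doubt is therefore voiced from time to time, and each time it creates doubt elsewhere. Beliefs reach a consensus, but the consensus is random. This is the main difference from the averaging model of \citet{DG74}, in which a group of small total weight can only move the consensus a little.

In the urn model, then, a single misinformed agent may bring a whole society to regard the false state as the more likely one. We call this a \emph{takeover}. How likely is a takeover in a large society, and which networks resist it best?

The usual measures of influence do not answer the question. On a regular network with $N$ agents the average belief is a martingale. One misinformed agent thus produces an expected consensus of $1/N$, whatever the network and wherever she sits. The Azuma--Hoeffding inequality bounds the probability of a takeover by $e^{-cN}$, again without reference to the network. We show that this bound is never of the right order. The true exponent depends on the geometry and ranges from order $N\log^*N$ to order $N^2$, where $\log^*$ is the iterated logarithm.

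\subsection{Contribution}

We attach to each agent $i$ a deterministic \emph{delay} $\rho_i$. It measures how long her urn fills with the truth before the false claim can reach her in appreciable amounts. The delay is close to her distance from the misinformed agents when degrees are bounded. It is close to $\log^*N$ on the complete graph with one misinformed agent.

Theorem~\ref{th:main} shows that on any connected regular network in which the misinformed fraction is small enough, the consensus $\bar Z$ satisfies
\[
e^{-NJ(z+\varepsilon)}\le \PP(\bar Z\ge z)\le e^{-NJ(z-\varepsilon)},
\qquad
J(z)=\min\Big\{\frac1N\sum_i\rho_i\log\frac1{1-x_i}:\ \frac1N\sum_i x_i\ge z\Big\}.
\]
No assumption is made on the degree, the diameter or the expansion of the network. The theorem also covers irregular networks, with degree-weighted averages, but there its two exponents differ by the ratio of the largest to the smallest degree.

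Theorem~\ref{th:path} describes beliefs conditional on a takeover, for regular networks under a nondegeneracy condition. There is a critical delay $\lambda_z$. At times of order $\lambda_z$, agents with smaller delays are converted along explicit curves, and the others remain almost untouched. Section~\ref{se:networks} evaluates the exponent on several networks and finds its extreme values over all connected regular networks.

\subsection{Literature}

For averaging dynamics, \citet{GJ10} characterize the large societies in which small groups have vanishing influence, and \citet{AOP10} bound the distortion caused by forceful agents. These results concern the typical or expected consensus. Our question is about its tail.

Interacting urns were studied by \citet{PS04} and \citet{DLM14}. Synchronization and fluctuations around the common limit are treated by \citet{CDM16} for mean-field interaction and by \citet{ACG17} for networks; see \citet{DKS26} for a recent general framework. The work closest to our question is \citet{ACG22}, on whether the common limit can equal $0$ or $1$. \citet{M22} argues that the limit has full support in his model and simulates its law. These papers keep the network fixed.

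Large deviations are known for a single generalized urn \citep{F17} and for reinforced chains on a fixed finite space \citep{BW22,BWZ25}. There the large parameter is time. Here time has already gone to infinity, and the large parameter is the network. We know of no earlier determination of takeover probabilities in this regime, even for the complete graph.

Several of our tools are classical. Threshold contagion goes back to \citet{G78} and \citet{Mo00}. We pair an exponential supermartingale with a change of measure of small relative entropy, as in the control approach to large deviations \citep{DE97}. Lemma~\ref{le:relay} is the alteration argument for dominating sets \citep{AS16}. The new points are the identification of the delays, their regularity on every graph, and estimates that are uniform over networks.

\section{The Model}

\subsection{Model}

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ vertices. Write $d_i$ for the degree of $i$, $d_-$ and $d_+$ for the smallest and largest degrees, and $m=\sum_i d_i$. Put
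\[
\pi_i=\frac{d_i}{m},\qquad \av{f}=\sum_i\pi_if_i,\qquad N_-=\frac m{d_+},\qquad N_+=\frac m{d_-}.
\]
Thus $1\le N_-\le N\le N_+$. On a regular graph $\pi$ is uniform and $N_-=N_+=N$. Let $P$ be the transition matrix of simple random walk, which is reversible for $\pi$. The fraction of the neighbors of $i$ that lie in $U$ is $P(i,U)$.

We condition on the initial signals. Let $S\ne\emptyset$ be the set of misinformed agents and let $r_i$ be the distance from $i$ to $S$. At time $0$ the urn of $i$ holds one ball, which is black (false) if $i\in S$ and white (true) otherwise. At each time $t\ge1$ all agents draw a ball with replacement, independently given the past. Each then adds to her urn a copy of each ball drawn by her neighbors.

Let $Z_i^t$ be the proportion of black balls in urn $i$ after time $t$. These proportions have a common limit $\bar Z$ \citep{M22}. We use only the description $\bar Z=\lim_t\av{Z^t}$, and we check below that this limit exists.

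\subsection{Shadows and delays}

Let $T_0=1$ and $T_{k+1}=2^{T_k}$, so that $T_1,T_2,T_3,T_4$ are $2,4,16,65536$. Let $\log^*x=\min\{k\ge0:T_k\ge x\}$. Other logarithms are natural unless a base is shown. For $k\ge1$ and $U\subseteq V$ put
\[
\Gamma_k(U)=\{i\in V:\ P(i,S\cup U)\ge 1/T_k\}.
\]

\begin{definition}
The \emph{shadow} of $S$ at time $t\ge1$ is $D_t=\Gamma_1\circ\Gamma_2\circ\dots\circ\Gamma_t(\emptyset)$. The \emph{delay} of agent $i$ is $\rho_i=\min\{t\ge1:i\in D_t\}$. For $z\in(0,1)$ the \emph{takeover rate} is
\begin{equation}\label{eq:J}
J(z)=\min\Big\{\Big\langle\rho\log\frac1{1-x}\Big\rangle:\ x\in[0,1)^V,\ \av{x}\ge z\Big\}.
\end{equation}
\end{definition}

So $D_t$ results from $t$ rounds of contagion with the successive thresholds $1/T_t,\dots,1/4,1/2$. Delays are finite by Lemma~\ref{le:size} below.

The minimum in \eqref{eq:J} is found by water-filling. For $\lambda>0$, the maximum of $\lambda x+\rho_i\log(1-x)$ over $x\in[0,1)$ is attained at $x=(1-\rho_i/\lambda)^+$. The average of these maxima is
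\begin{equation}\label{eq:Lambda}
\Lambda(\lambda)=\big\langle\lambda-a-a\log(\lambda/a)\big\rangle,\qquad a=\rho\wedge\lambda,
\end{equation}
which is nonnegative and $1$-Lipschitz in $\lambda$. Every feasible $x$ in \eqref{eq:J} therefore has value at least $\lambda z-\Lambda(\lambda)$. Equality is attained when $\lambda$ is the unique solution $\lambda_z$ of $\av{(1-\rho/\lambda)^+}=z$. Hence
\begin{equation}\label{eq:dual}
J(z)=\big\langle\rho\log^+(\lambda_z/\rho)\big\rangle=\lambda_zz-\Lambda(\lambda_z)=\max_{\lambda>0}\,\big(\lambda z-\Lambda(\lambda)\big).
\end{equation}
In particular, for $z<z'$,
\begin{equation}\label{eq:slope}
J(z)\le\lambda_z,\qquad (z'-z)\lambda_z\le J(z')-J(z)\le(z'-z)\lambda_{z'}.
\end{equation}

\subsection{Example}

Take one misinformed agent. On a cycle a single neighbor meets every threshold, so $\rho_i=r_i$ outside $S$. On the complete graph with $65537$ vertices, the first threshold met by a single neighbor is $1/T_4$. There $D_3=\emptyset$ and $D_4=V$, so every delay is $4$ although no distance exceeds $1$.

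The following heuristic explains the definitions. If urns hold a small black fraction $p$, then a fraction $q\gg p$ of agents draws black with probability about $e^{-Nq\log(q/p)}$. At an exponential cost of order $N$, one period can therefore raise $p$ to about $1/\log(1/p)$ and no further. This is one step down the tower. When the shadow reaches agent $i$, she has heard the truth for $\rho_i$ periods. A P\'olya urn with one black and $\rho_i$ white balls ends above $x$ with probability $(1-x)^{\rho_i}$. Formula \eqref{eq:J} is what one would get if the agents were independent urns of this kind.

\section{Results}

Throughout, $C$ denotes an absolute constant that may change from line to line.

\subsection{Urn dynamics}

Let $X_i^t$ indicate a black draw by $i$ at time $t$, let $Y_i^t=\sum_{u\le t}X_i^u$, and let $(\cF_t)$ be the filtration of the draws. Then
\[
Z_i^t=\frac{\mathbf 1_S(i)+d_i(PY^t)_i}{1+d_it},
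\]
and consequently
\begin{equation}\label{eq:ZY}
|tZ_i^t-(PY^t)_i|\le1\quad\text{for all }i,\qquad tZ_i^t\le(PY^t)_i\quad\text{for }i\notin S.
\end{equation}
Put $M^t=\av{Y^t}/t$. Since $\av{Pf}=\av f$, we have $|M^t-\av{Z^t}|\le1/t$. The increment $M^{t+1}-M^t=(\av{X^{t+1}}-M^t)/(t+1)$ is thus the sum of a martingale difference bounded by $1/(t+1)$ and a term bounded by $1/(t(t+1))$. It follows that $M^t$ and $\av{Z^t}$ converge almost surely to the same limit $\bar Z$, and that
\begin{equation}\label{eq:late}
\EE\big[\,|\bar Z-M^t|\ \big|\ \cF_t\big]\le 2/\sqrt t.
\end{equation}
Finally, $N_-\pi_i\le1$. Conditional independence and Jensen's inequality give, for every $\theta\in[0,\infty)^V$,
\begin{equation}\label{eq:mgf}
\EE\big[e^{N_-\av{\theta X^{t+1}}}\,\big|\,\cF_t\big]\le\exp\Big(N_-\big\langle\log\big(1+(e^\theta-1)Z^t\big)\big\rangle\Big).
\end{equation}

\subsection{Properties of delays}

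We need versions of the delay with lower thresholds. For $k,t\ge0$ let
\[
D_{k,t}=S\cup\Gamma_{k+1}\circ\dots\circ\Gamma_{k+t}(\emptyset),\qquad \tau_k(i)=\min\{t\ge0:i\in D_{k,t}\},
\]
where $D_{k,0}=S$. The set $\Gamma_k(U)$ increases with both $k$ and $U$. So $D_t$ increases with $t$, $D_{k,t}$ increases with $k$ and $t$, and $r\le\tau_{k+1}\le\tau_k\le\rho$. For integers $t\ge0$ the definitions give
\begin{equation}\label{eq:rec}
\begin{aligned}
\rho_i\le t+1&\iff P(i,\{\tau_1\le t\})\ge1/T_1&&(i\in V),\\
\tau_k(i)\le t+1&\iff P(i,\{\tau_{k+1}\le t\})\ge1/T_{k+1}&&(i\notin S).
\end{aligned}
\end{equation}

\begin{lemma}\label{le:size}
Let $\ell=\max(1,\log^*d_+)$.
\begin{enumerate}
\item[(a)] For every $i$, $r_i\le\rho_i\le\min(r_i+2\ell,\ \max_jr_j+\ell)$.
\item[(b)] For every integer $t\ge1$, $\pi(\rho\le t)\le T_{t+1}\,\pi(S)$.
\item[(c)] For fixed $z\in(0,1)$, $\lambda_z\to\infty$ as $\pi(S)\to0$, uniformly in $G$ and $S$.
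\end{enumerate}
\end{lemma}

\begin{proof}
One neighbor meets any threshold $1/T_k$ with $k\ge\ell$, so $\tau_\ell=r$. Applying \eqref{eq:rec} $\ell$ times shows that $\rho_i$ is at most $\ell$ plus the maximum of $r$ within distance $\ell$ of $i$. This proves (a).

Markov's inequality gives $\pi(D_{k,t+1})\le(1+T_{k+1})\pi(D_{k+1,t})$. Hence $\pi(D_t)\le\pi(S)\prod_{k=1}^t(1+T_k)$. The product is at most $T_{t+1}$: check $t=1,2$, and then use $x(1+x)\le2^x$ for $x\ge16$. This proves (b). Part (c) follows because $z\le\pi(\rho\le\lambda_z)$.
\end{proof}

From now on in this section, $\lambda$ is an integer larger than a suitable absolute constant, and
\begin{equation}\label{eq:notation}
K=1+\log^*\lambda,\qquad a_i=\rho_i\wedge\lambda,\qquad \zeta_i=1-\frac{a_i}\lambda,\qquad v_i^t=\zeta_i\Big(1-\frac{a_i}t\Big)^+.
\end{equation}
Note that $T_K\ge2^\lambda$ and $K\le\log\lambda$. We also write $\|\nabla f\|=\sum_{i,j}\pi_iP_{ij}|f_i-f_j|$.

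The next lemma says that, on every graph, neighbors have nearly equal delays on average. This is why an agent who listens to her neighbors behaves like an urn that listens to itself.

\begin{lemma}\label{le:smooth}
We have $\av{a-\tau_K\wedge\lambda}\le2K+1$ and $\|\nabla a\|\le4K+4$.
\end{lemma}

\begin{proof}
Let $(W_l)$ be the stationary random walk. If $\tau_K(i)\ge2$, then \eqref{eq:rec} and $\tau_{K+1}\le\tau_K$ give $P(i,\{\tau_K\le\tau_K(i)-2\})<1/T_{K+1}$. So a step of the walk lowers $\tau_K$ by two or more with probability at most $1/T_{K+1}$. By reversibility the same bound holds for raising it. Therefore
\begin{equation}\label{eq:walk}
\|\nabla(\tau_K\wedge\lambda)\|\le1+\frac{2\lambda}{T_{K+1}}\le2,\qquad
\Pr\big(\tau_K(W_K)>\tau_K(W_0)+K\big)\le\frac K{T_{K+1}}.
\end{equation}

Suppose that $\rho_i>u:=\tau_K(i)+2K$, and start the walk at $i$. By \eqref{eq:rec}, $\tau_1(W_1)>u-1$ with probability at least $1-1/T_1$. If $l<K$ and $\tau_l(W_l)>u-l$, then $W_l\notin S$, and $\tau_{l+1}(W_{l+1})>u-l-1$ with conditional probability at least $1-1/T_{l+1}$. Hence $\tau_K(W_K)>\tau_K(i)+K$ with probability at least $\prod_{l\ge1}(1-1/T_l)\ge1/3$.

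Comparing with \eqref{eq:walk} gives $\pi(\rho>\tau_K+2K)\le3K/T_{K+1}\le1/\lambda$, which proves the first claim. Since $a\ge\tau_K\wedge\lambda$, the second follows from $\|\nabla a\|\le2\av{a-\tau_K\wedge\lambda}+\|\nabla(\tau_K\wedge\lambda)\|$.
\end{proof}

\subsection{Probability of a takeover}

\begin{theorem}\label{th:main}
Let $0<z-\varepsilon<z+\varepsilon<1$. There is $\delta=\delta(z,\varepsilon)>0$ such that, for every connected graph $G$ and every nonempty $S$ with $\pi(S)\le\delta$,
\[
\exp\big(-N_+J(z+\varepsilon)\big)\ \le\ \PP(\bar Z\ge z)\ \le\ \exp\big(-N_-J(z-\varepsilon)\big).
\]
\end{theorem}

We begin with the upper bound. The first step shows that outrunning the shadow is much less likely than a takeover.

\begin{lemma}\label{le:early}
The event $\cG=\{\sum_i\pi_iY_i^{a_i}\le2K+3\}$ satisfies $\PP(\cG^c)\le e^{-2N_-\lambda}$.
\end{lemma}

\begin{proof}
Put $\Phi_{k,t}=\sum_{i:\tau_k(i)>t}\pi_iX_i^t$. Let $\mathcal A_t$ be the event that $\Phi_{k,u}\le T_k^{-1/2}$ for all $k\ge K$ and $1\le u\le t$. Only agents in $S$ draw black at time $1$, so $\mathcal A_1$ is certain.

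Fix $k\ge K$. If $\tau_k(i)>t+1$, then $i\notin S$, and \eqref{eq:ZY} and \eqref{eq:rec} give
\[
Z_i^t\le\frac1{T_{k+1}}+\frac1t\sum_{j:\tau_{k+1}(j)>t}P_{ij}Y_j^t.
\]
On $\mathcal A_t$ we therefore have
\[
\sum_{i:\tau_k(i)>t+1}\pi_iZ_i^t\le\frac1{T_{k+1}}+\frac1t\sum_{u=1}^t\Phi_{k+1,u}\le2T_{k+1}^{-1/2}.
\]
Apply \eqref{eq:mgf} with $\theta=\frac12\log T_{k+1}=\frac{\log2}2T_k$ on $\{\tau_k>t+1\}$ and $\theta=0$ elsewhere. On $\mathcal A_t$ this yields
\[
\PP\big(\Phi_{k,t+1}>T_k^{-1/2}\,\big|\,\cF_t\big)\le\exp\Big(-N_-\Big(\frac{\log2}2\sqrt{T_k}-2\Big)\Big).
\]
Sum over $k\ge K$ and $t<\lambda$. Since $T_K\ge2^\lambda$ and $N_-\ge1$, we get $\PP(\mathcal A_\lambda^c)\le e^{-2N_-\lambda}$.

It remains to see that $\mathcal A_\lambda\subseteq\cG$. Split the draws of $i$ up to time $a_i$ according to whether they precede time $\tau_K(i)$. On $\mathcal A_\lambda$, Lemma~\ref{le:smooth} gives
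\[
\sum_i\pi_iY_i^{a_i}\le\sum_{u=1}^\lambda\Phi_{K,u}+\av{a-\tau_K\wedge\lambda}+1\le\lambda2^{-\lambda/2}+2K+2\le 2K+3.\qedhere
\]
\end{proof}

The second step bounds an exponential moment. Let $h=\lceil\sqrt\lambda\,\rceil$ and $s_i=a_i+h$, and define
\[
R_i^t=\frac12\Big(\frac\lambda{t+\lambda}\Big)^2\big(Z_i^t-v_i^{t+1}\big)^2,\qquad R=\sum_i\pi_i\sum_{t\ge s_i}R_i^t.
\]
The nonnegative term $R$ will be needed only for Theorem~\ref{th:path}.

\begin{lemma}\label{le:moment}
We have $\EE\big[e^{N_-(\lambda\bar Z+R)}\mathbf 1_{\cG}\big]\le\exp\big(N_-(\Lambda(\lambda)+C\sqrt\lambda\log\lambda)\big)$.
\end{lemma}

\begin{proof}
Define
\[
\theta(y)=\log\Big(1+\frac\lambda{y\vee h}\Big),\qquad w(k)=\theta(k)-\theta(k+1),\qquad\theta_i^t=\theta(t-a_i),\qquad w_i^t=w(t-a_i).
\]
The sequence $w(k)$ vanishes for integers $k<h$ and is positive and decreasing for $k\ge h$. Moreover $w(h)\le1/h$ and $\sum_kw(k)=\theta(h)\le\log\lambda$.

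\emph{One draw.} Fix $i$ and $t\ge s_i$. Put $u=t+1$, $b_i=\lambda-a_i$ and $x=e^{\theta_i^u}-1=\lambda/(u-a_i)$. On $[0,1]$ the function $f(y)=\log(1+xy)$ satisfies
\[
f''\le-\Big(\frac x{1+x}\Big)^2\le-\Big(\frac\lambda{t+\lambda}\Big)^2.
\]
At $v=v_i^u$ we have $xv=b_i/u$. Hence
\begin{gather*}
f'(v)=\frac{\lambda u}{(u-a_i)(u+b_i)}=-u\,\theta'(u-a_i)\le u\,w_i^t,\\
f(v)-vf'(v)=\log\Big(1+\frac{b_i}u\Big)-\frac{b_i}{u+b_i}=:c_i(u).
\end{gather*}
Also $uZ_i^t\le(PY^t)_i+2$ by \eqref{eq:ZY}. Taylor's formula at $v$ now gives
\begin{equation}\label{eq:tangent}
\log\big(1+(e^{\theta_i^{t+1}}-1)Z_i^t\big)\le c_i(t+1)+w_i^t\big((PY^t)_i+2\big)-R_i^t.
\end{equation}
The function $c_i$ is nonnegative and nonincreasing, and it is the derivative of $u\log(1+b_i/u)$. Thus
\begin{equation}\label{eq:csum}
\sum_{t\ge s_i}c_i(t+1)\le\int_{a_i}^\infty c_i(u)\,du=b_i-a_i\log(\lambda/a_i).
\end{equation}
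The average of the right side is $\Lambda(\lambda)$.

\emph{A supermartingale.} Let
\[
\Xi^H=\sum_i\pi_i\sum_{s_i\le t<H}\Big(\theta_i^{t+1}X_i^{t+1}-c_i(t+1)-w_i^t\big((PY^t)_i+2\big)+R_i^t\Big).
\]
By \eqref{eq:mgf} and \eqref{eq:tangent}, $e^{N_-\Xi^H}$ is a supermartingale in $H$ with expectation at most $1$. For $H\ge\lambda+h$, summation by parts gives
\[
\sum_{s_i\le t<H}\theta_i^{t+1}X_i^{t+1}=\theta_i^HY_i^H-\theta(h)Y_i^{s_i}+\sum_{s_i\le t<H}w_i^tY_i^t.
\]
Use \eqref{eq:csum} and the fact that $w_i^t=0$ for $t<s_i$. We obtain
\begin{equation}\label{eq:Xi}
\begin{aligned}
\Xi^H\ge{}&\av{\theta^HY^H}+\sum_i\pi_i\sum_{s_i\le t<H}R_i^t-\Lambda(\lambda)\\
&-\theta(h)\Big(2+\sum_i\pi_iY_i^{s_i}\Big)+\sum_{t<H}\big\langle w^t(Y^t-PY^t)\big\rangle.
\end{aligned}
\end{equation}

\emph{The error terms.} On $\cG$ we have $\sum_i\pi_iY_i^{s_i}\le2K+3+h$. So the first term on the second line is at least $-C\sqrt\lambda\log\lambda$. For the last term, reversibility and $0\le Y^t\le t$ give
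\[
\big|\av{w^t(Y^t-PY^t)}\big|=\big|\av{Y^t(w^t-Pw^t)}\big|\le t\,\|\nabla w^t\|.
\]
For every integer $1\le p<\lambda$, the monotonicity properties of $w$ give
\[
\sum_tt\,|w(t-p)-w(t-p-1)|=2(p+h)w(h)+\theta(h)\le C\sqrt\lambda.
\]
Hence $\sum_tt|w_i^t-w_j^t|\le C\sqrt\lambda\,|a_i-a_j|$. By Lemma~\ref{le:smooth},
\[
\sum_tt\,\|\nabla w^t\|\le C\sqrt\lambda\,\|\nabla a\|\le C\sqrt\lambda\log\lambda.
\]

Finally $H\theta_i^H\to\lambda$ for each $i$, so $\av{\theta^HY^H}\to\lambda\bar Z$ as $H\to\infty$. The lemma follows from \eqref{eq:Xi} and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Take $\lambda=\lceil\lambda_{z-\varepsilon}\rceil$. By Lemma~\ref{le:size}(c), it is as large as we wish when $\delta$ is small. By \eqref{eq:dual} and the Lipschitz property of $\Lambda$,
\[
\lambda z-\Lambda(\lambda)\ge J(z-\varepsilon)+\varepsilon\lambda-1.
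\]
Lemmas~\ref{le:early} and~\ref{le:moment} and Markov's inequality then give, for large $\lambda$,
\[
\PP(\bar Z\ge z)\le e^{-N_-(J(z-\varepsilon)+\varepsilon\lambda/2)}+e^{-2N_-\lambda}.
\]
Since $J(z-\varepsilon)\le\lambda$ and $N_-\ge1$, this is at most $e^{-N_-J(z-\varepsilon)}$.
\end{proof}

For the lower bound we must bring black balls to each agent by the time of her delay. Forcing every agent to draw the first black ball she receives could cost about $\log d_i$ per agent, which is far too much on a dense graph. We use sparse layers of relays instead.

\begin{lemma}\label{le:relay}
Let $k\ge1$ satisfy $T_k^4\le16d_-$. For each $i$ in a subset of $V$, let $U_i$ be a set of at least $d_i/T_k$ neighbors of $i$. Then there is $A\subseteq V$ with $|A|\le CN/T_k^2$ and $|A\cap U_i|\ge d_i/(2T_k^3)$ for all these $i$.
\end{lemma}

\begin{proof}
Select each vertex independently with probability $T_k^{-2}$. The number selected in $U_i$ has mean at least $d_i/T_k^3\ge d_i^{1/4}/8$. By Chernoff's bound, it is below half its mean with probability at most $\exp(-d_i^{1/4}/64)$. Whenever this happens, add all of $U_i$. The resulting set has the required intersections, and its expected size is at most
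\[
\frac N{T_k^2}+\sum_id_ie^{-d_i^{1/4}/64}\le\frac N{T_k^2}+\frac{CN}{d_-}\le\frac{CN}{T_k^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:ignite}
There are a deterministic set $\cI\subseteq V\times\{1,\dots,\lambda\}$ of \emph{forced draws} and numbers $p_{i,t}\in(0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] If $(i,t)\in\cI$ and all forced draws before time $t$ are black, then $Z_i^{t-1}\ge p_{i,t}$.
\item[(ii)] If all forced draws are black, then $tZ_i^t\ge1/32$ whenever $\rho_i\le\lambda$ and $t\ge\rho_i$.
\item[(iii)] $\sum_{(i,t)\in\cI}\log(1/p_{i,t})\le CN_+\sqrt\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q\ge1$ be the largest integer with $T_q^4\le16d_-$. Then $\log d_-\le4\log T_{q+1}\le4T_q$. For $1\le k\le q$ apply Lemma~\ref{le:relay} to the sets
\begin{align*}
U_i&=\{j\sim i:\tau_1(j)<\rho_i\},\quad i\in V,&&\text{if }k=1,\\
U_i&=\{j\sim i:\tau_k(j)<\tau_{k-1}(i)\},\quad i\notin S,&&\text{if }k\ge2.
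\end{align*}
They are large enough by \eqref{eq:rec}. Let $A_k$ be the resulting set, with the vertices satisfying $\tau_k\ge\lambda$ removed. The removal does not affect $A_k\cap U_i$ when $\rho_i\le\lambda$ (for $k=1$) or $\tau_{k-1}(i)\le\lambda$ (for $k\ge2$). We give each $j\in A_k$ a forced draw no later than time $\tau_k(j)+1$. Forced draws of agents in $S$ will be at time $1$, and for them we take $p_{i,1}=1$.

\emph{Layer $q$.} Join each vertex of $A_q$ to $S$ by a shortest path. Each path has at most $\lambda$ vertices, because $r\le\tau_q$. The union $B$ of their vertex sets satisfies
\[
|B|\le\min(N,\ CN\lambda/T_q^2)\le CN\sqrt\lambda/T_q.
\]
Force $(i,r_i+1)$ for each $i\in B$. If $i\notin S$, her predecessor on a path is forced at time $r_i$, so we may take $p_{i,r_i+1}=1/(\lambda d_i)$. Since $\log d_i\le\log d_-+d_i/d_-$, these draws contribute to (iii) at most
\[
N\log\lambda+4T_q|B|+N_+\le CN_+\sqrt\lambda.
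\]

\emph{Layers $1\le k<q$.} Force $(i,\tau_k(i)+1)$ for each $i\in A_k$. If $i\notin S$, at least $d_i/(2T_{k+1}^3)$ of her neighbors lie in $A_{k+1}$ and have a forced draw by time $\tau_k(i)$. So we may take $p_{i,\tau_k(i)+1}=1/(2\lambda T_{k+1}^3)$. These draws contribute at most
\[
\sum_{k\ge1}\frac{CN}{T_k^2}\big(\log(2\lambda)+3T_k\big)\le CN\log\lambda.
\]
If a draw is forced more than once, keep any one of its bounds. This proves (i) and (iii).

If $\rho_i\le\lambda$, then at least $d_i/(2T_1^3)=d_i/16$ neighbors of $i$ lie in $A_1$ and have a forced draw by time $\rho_i$. For $t\ge\rho_i$ this gives $Z_i^t\ge d_i/(16(1+d_it))\ge1/(32t)$, which is (ii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Take $\lambda=\lceil\lambda_{z+\varepsilon/2}\rceil$, which is again large when $\delta$ is small, and $H=\lceil4\lambda/\varepsilon\rceil$. Constants $C_\varepsilon$ depend only on $\varepsilon$. Since $\rho_i\log^+(\lambda/\rho_i)$ is $1$-Lipschitz in $\lambda$,
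\begin{equation}\label{eq:round}
\av\zeta\ge z+\varepsilon/2,\qquad\av{a\log(\lambda/a)}\le J(z+\varepsilon/2)+1.
\end{equation}

\emph{A change of measure.} Define a law $\QQ$ as follows. Draws remain conditionally independent, and the draw of $i$ at time $t$ is black with conditional probability
\[
\begin{cases}
1&\text{if }(i,t)\in\cI,\\
Z_i^{t-1}\vee\zeta_i&\text{if }(i,t)\notin\cI\text{ and }a_i<t\le H,\\
Z_i^{t-1}&\text{otherwise.}
\end{cases}
\]
Realize $\QQ$ by comparing these probabilities with independent uniform variables $\omega_i^t$. For $t\le H$,
\[
Y_i^t\ge\widetilde Y_i^t:=\sum_{a_i<u\le t}\mathbf 1\{\omega_i^u\le\zeta_i\}.
\]
The variable $\widetilde Y_i^t$ has mean $y_i^t:=\zeta_i(t-a_i)^+=tv_i^t$ and variance at most $t$. By \eqref{eq:round}, $\av{y^H}/H\ge z+\varepsilon/4$. The dynamics after time $H$ are unchanged, so \eqref{eq:late} holds under $\QQ$ at $t=H$. Markov's inequality gives
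\begin{equation}\label{eq:Qsuccess}
\QQ(\bar Z<z)\le\frac{12}{\varepsilon\sqrt H}.
\end{equation}

We also need to know that beliefs seldom fall far below $v$. Put $\Delta_i^t=(y_i^t-tZ_i^t)^+$. By \eqref{eq:ZY},
\[
\Delta^t\le1+|y^t-Py^t|+P|y^t-\widetilde Y^t|.
\]
Moreover $|y_i^t-y_j^t|\le(1+t/\lambda)|a_i-a_j|$. For $t\le H$, Lemma~\ref{le:smooth} therefore gives
\begin{equation}\label{eq:Delta}
\EE_\QQ\av{\Delta^t}\le1+(1+H/\lambda)\|\nabla a\|+\sqrt H\le C_\varepsilon\sqrt\lambda.
\end{equation}

\emph{Its entropy.} Let $\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ and $\varphi_i(x)=\kl(x\vee\zeta_i,x)$. Agents with $\zeta_i=0$ are modified only at forced draws. The chain rule for relative entropy and Lemma~\ref{le:ignite} give
\begin{equation}\label{eq:chain}
\Ent(\QQ\,|\,\PP)\le CN_+\sqrt\lambda+\sum_{i:\zeta_i>0}\ \sum_{a_i\le t<H}\EE_\QQ\,\varphi_i(Z_i^t).
\end{equation}
In this sum $a_i=\rho_i<\lambda$, so $tZ_i^t\ge1/32$ holds $\QQ$-almost surely. The function $\varphi_i$ is nonincreasing, vanishes on $[\zeta_i,1]$, and satisfies $-\varphi_i'(x)\le\zeta_i/x$. Hence
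\[
\varphi_i(x)\le\varphi_i(v)+\zeta_i\log^+(v/x)\qquad(0<x,v\le1).
\]
Taking $v=1$ gives
\begin{equation}\label{eq:crude}
\varphi_i(Z_i^t)\le\log(32H).
\end{equation}
For $t>a_i$ we can instead take $v=v_i^t$. We have $\log^+\big(y_i^t/(tZ_i^t)\big)\le(2\Delta_i^t/y_i^t)\log(32H)$. Indeed, the left side is at most $2\Delta_i^t/y_i^t$ if $\Delta_i^t\le y_i^t/2$, and it is always at most $\log(32H)$. Thus
\begin{equation}\label{eq:fine}
\varphi_i(Z_i^t)\le\varphi_i(v_i^t)+\frac{2\Delta_i^t}{t-a_i}\log(32H).
\end{equation}
Since $\varphi_i(v_i^t)$ decreases in $t$, writing $b_i=\lambda-a_i$ we have
\begin{equation}\label{eq:integral}
\sum_{t>a_i}\varphi_i(v_i^t)\le\int_{a_i}^\infty\Big(\frac{b_i}\lambda\log\frac t{t-a_i}-\frac{a_i}\lambda\log\frac{t+b_i}t\Big)dt=a_i\log\frac\lambda{a_i}.
\end{equation}
To evaluate the integral, use the primitive
\[
t\log t-\frac{b_i}\lambda(t-a_i)\log(t-a_i)-\frac{a_i}\lambda(t+b_i)\log(t+b_i),
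\]
which tends to $0$ at infinity.

The terms in \eqref{eq:chain} are nonnegative, so we may multiply those of agent $i$ by $N_+\pi_i\ge1$. Use \eqref{eq:crude} when $t-a_i\le\lambda^{3/4}$ and \eqref{eq:fine} otherwise. With \eqref{eq:round}, \eqref{eq:Delta} and \eqref{eq:integral}, this gives
\[
\Ent(\QQ\,|\,\PP)\le N_+\big(J(z+\varepsilon/2)+C_\varepsilon\lambda^{3/4}\log\lambda\big).
\]

\emph{Conclusion.} Every event $\mathcal B$ satisfies $\QQ(\mathcal B)\log(1/\PP(\mathcal B))\le\Ent(\QQ\,|\,\PP)+\log2$. By \eqref{eq:Qsuccess} and $J(z+\varepsilon/2)\le\lambda$, for large $\lambda$,
\[
-\log\PP(\bar Z\ge z)\le N_+\big(J(z+\varepsilon/2)+C_\varepsilon\lambda^{3/4}\log\lambda\big).
\]
By \eqref{eq:slope}, $J(z+\varepsilon)-J(z+\varepsilon/2)\ge\varepsilon(\lambda-1)/2$. This exceeds the error term when $\delta$ is small enough.
\end{proof}

\subsection{The path to a takeover}

The curves $v_i^t$ are not merely one way of achieving a takeover. Conditional on a takeover, beliefs follow them.

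\begin{theorem}\label{th:path}
Consider a sequence of connected regular graphs and nonempty sets $S$ with $|S|/N\to0$. Fix $z\in(0,1)$ and suppose that $\lambda_{z'}=O(\lambda_z)$ for some fixed $z'\in(z,1)$. Then for every fixed $\gamma>0$,
\[
\EE\Bigg[\frac1{N\lambda_z}\sum_{1\le t\le\gamma\lambda_z}\ \sum_{i\in V}\bigg|Z_i^t-\Big(1-\frac{\rho_i}{\lambda_z}\Big)^+\Big(1-\frac{\rho_i}t\Big)^+\bigg|\ \Bigg|\ \bar Z\ge z\Bigg]\longrightarrow0.
\]
\end{theorem}

\begin{proof}
Take $\lambda=\lceil\lambda_z\rceil\to\infty$. By \eqref{eq:slope}, $J(z+\varepsilon)\le J(z)+\varepsilon\lambda_{z'}$ for small $\varepsilon$. So Theorem~\ref{th:main} gives
\[
\PP(\bar Z\ge z)\ge e^{-N(J(z)+o(\lambda))}.
\]
For fixed $\eta>0$, Lemma~\ref{le:moment} gives
\[
\PP\big(\{\bar Z\ge z,\ R\ge\eta\lambda\}\cap\cG\big)\le e^{-N(J(z)+\eta\lambda-o(\lambda))}.
\]
Also $\PP(\cG^c)\le e^{-2N\lambda}$ and $J(z)\le\lambda$. Hence $\cG\cap\{R<\eta\lambda\}$ has conditional probability tending to $1$. We work on this event.

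The profile in the statement differs from $v_i^{t+1}$ by at most $1/\lambda_z+1/t$, so we may replace it by $v_i^{t+1}$. By the Cauchy--Schwarz inequality,
\[
\sum_i\pi_i\sum_{s_i\le t\le\gamma\lambda}|Z_i^t-v_i^{t+1}|\le(1+\gamma)\sqrt{2\gamma\lambda R}\le(1+\gamma)\sqrt{2\gamma\eta}\,\lambda.
\]
For $1\le t<s_i$ we have $tv_i^{t+1}\le h$ and, by \eqref{eq:ZY},
\[
tZ_i^t\le1+\sum_jP_{ij}\big(Y_j^{a_j}+h+|a_i-a_j|\big).
\]
The right side does not depend on $t$. On $\cG$ its average over $i$ is $O(\sqrt\lambda)$, by Lemma~\ref{le:smooth}. Since $s_i\le2\lambda$, these times contribute $O(\sqrt\lambda\log\lambda)$ in total. The random variable in the statement is bounded by $\gamma$ and $\eta$ is arbitrary, so the result follows.
\end{proof}

\section{Comparison of Networks}\label{se:networks}

\subsection{Explicit exponents}

Consider a sequence of networks in which the law of $\rho/\kappa$ under $\pi$ converges, for some scale $\kappa$, to that of a random variable $\xi\in(0,\infty)$. Define $\mu_z$ and $J_\xi$ by
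\[
\EE(1-\xi/\mu_z)^+=z,\qquad J_\xi(z)=\EE\big[\xi\log^+(\mu_z/\xi)\big].
\]
The functions $(1-x/\mu)^+$ and $x\log^+(\mu/x)$ are bounded and continuous in $x>0$. The first is strictly increasing in $\mu$ where it is positive, and the second is $1$-Lipschitz in $\mu$. It follows that $\lambda_z/\kappa\to\mu_z$ and $J(z)/\kappa\to J_\xi(z)$, and that $J_\xi$ is positive and continuous. In particular, the condition $\lambda_{z'}=O(\lambda_z)$ of Theorem~\ref{th:path} holds. If also $d_+/d_-\to1$ and $|S|/N\to0$, then Theorem~\ref{th:main} gives
\begin{equation}\label{eq:scaling}
-\log\PP(\bar Z\ge z)\sim N\kappa\,J_\xi(z).
\end{equation}
For $\xi=1$ we have $J_\xi(z)=\log\frac1{1-z}$. For $\xi$ uniform on $(0,1)$, direct integration gives $J_\xi=g$, where
\[
g(z)=\begin{cases}z^2&\text{if }z\le1/2,\\[2pt] \dfrac14+\dfrac12\log\dfrac1{2(1-z)}&\text{if }z\ge1/2.\end{cases}
\]

\begin{corollary}\label{co:examples}
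Fix $z\in(0,1)$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] On the complete graph, if $1\le|S|\le N/\log N$, then
\[
\PP(\bar Z\ge z)=(1-z)^{(1+o(1))N\log^*N}.
\]
The same holds on any connected graphs with $d_+/d_-\to1$ and diameter $o(\log^*N)$.
\item[(b)] On the hypercube with $|S|=1$, $\PP(\bar Z\ge z)=(1-z)^{(1/2+o(1))N\log_2N}$.
\item[(c)] On the cycle with $|S|=1$, $\PP(\bar Z\ge z)=\exp\big(-(1/2+o(1))\,g(z)N^2\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $L=\log^*(1/\pi(S))$. Then $T_{L-1}<1/\pi(S)$, so Lemma~\ref{le:size}(b) gives
\begin{equation}\label{eq:L}
\pi(\rho\le L-3)\le T_{L-2}/T_{L-1}\longrightarrow0.
\end{equation}
In (a) we have $L=\log^*N+O(1)$. Together with Lemma~\ref{le:size}(a), this shows that $\rho/\log^*N\to1$ in law. In (b) and (c), Lemma~\ref{le:size}(a) lets us replace $\rho$ by $r$. On the hypercube $r$ is binomial, so $r/(\frac12\log_2N)\to1$ in law. On the cycle $r/(N/2)$ is asymptotically uniform on $(0,1)$. Apply \eqref{eq:scaling}.
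\end{proof}

On the complete graph, $N/\log N$ misinformed agents thus have the same first-order exponent as a single one. On the cycle with $z<1/2$ we have $\lambda_z\sim zN$. By Theorem~\ref{th:path}, a takeover is then confined, at times of order $N$, to an arc holding a fraction $2z$ of the agents.

\subsection{Extremal networks}

\begin{corollary}\label{co:extremal}
Fix $z\in(0,1)$. Uniformly over connected regular graphs on $N$ vertices with one misinformed agent, as $N\to\infty$,
\[
(1-o(1))\,N\log^*N\,\log\frac1{1-z}\ \le\ -\log\PP(\bar Z\ge z)\ \le\ \Big(\frac34+o(1)\Big)g(z)N^2.
\]
The first bound is attained by complete graphs and the second by a sequence of cubic graphs.
\end{corollary}

\begin{proof}
The minimum \eqref{eq:J} is nondecreasing in the vector $\rho$, and the convergence $J/\kappa\to J_\xi$ above holds for any positive vectors in place of $\rho$. By \eqref{eq:L}, $(\rho\wedge L)/L\to1$ in law along any sequence of graphs as in the statement, with $L=\log^*N$. Theorem~\ref{th:main} gives the first bound, and Corollary~\ref{co:examples}(a) shows that it is attained.

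For the second bound, degree $2$ is covered by Corollary~\ref{co:examples}(c). Suppose the degree is at least $3$. Take a shortest path from the misinformed agent to a vertex $i$, and consider its vertices at the positions $0,3,6,\dots$ not exceeding $r_i-2$. Their closed neighborhoods are disjoint and have at least four vertices each. Hence at least $4(r_i-1)/3$ vertices are strictly closer to $S$ than $i$ is. By Lemma~\ref{le:size}(a), the $k$th closest vertex has delay at most $3k/4+1+2\log^*N$. These bounds, divided by $3N/4$, are asymptotically uniform on $(0,1)$. Monotonicity and Theorem~\ref{th:main} give the second bound.

To attain it, take a chain of copies of $K_4$ minus an edge, joining consecutive copies by an edge between vertices of degree $2$. At each end attach, in the same way, a copy of $K_4$ with one edge subdivided. The graph is cubic, and each copy in the chain adds four vertices and three units of distance. With the misinformed agent at one end, $r/(3N/4)$ is asymptotically uniform on $(0,1)$. So is $\rho/(3N/4)$, and \eqref{eq:scaling} applies.
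\end{proof}

At $z=1/2$ the two extremes are $2^{-(1+o(1))N\log^*N}$ and $e^{-(3/16+o(1))N^2}$. Position matters as well. Moving the misinformed agent to the middle of the cubic chain asymptotically halves the delays in law, and hence halves the exponent, while the expected consensus remains $1/N$.

\section{Future Work}

We have not identified the exponent when degrees are substantially unequal. The bounds of Theorem~\ref{th:main} then differ by the factor $d_+/d_-$, which makes them far apart on a star. A draw by an agent of high degree moves the consensus more than a draw by her neighbor. The cheapest takeover may therefore treat neighbors very differently, and we expect the exact rate to depend on the local structure of the graph as well as on the delays.

We have also taken the misinformed fraction to be small. If signals are independent and wrong with a fixed probability, there is no long delay to exploit, and the takeover exponent remains to be found.

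\end{document}
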